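\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sx}{\mathcal{S}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Reliability Diagrams of Honest Forests and the Recalibration of Information Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An honest decision tree with well-populated leaves is nearly calibrated, but a forest of such trees need not be. We determine exactly which joint laws of prediction and label averaging can produce. With two classes, a prediction $P$ of a label $Y$ is, in law, an average of calibrated predictions if and only if $\E[(Y-P)g(P)]\ge0$ for every $g$ such that $pg(p)$ is convex and $(1-p)g(p)$ is concave. A linear-time construction decides this for a binned reliability diagram. With three classes no family of such residual inequalities suffices, and with an unbounded number of classes the question is NP-hard. A multiclass forest can be overconfident on all of its predictions. This is impossible when its confidence stays at or above $2/3$, and that constant is sharp. Finally, we identify the binary entropies for which recalibrating a forest never lowers its information estimate.
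\end{abstract}

\section{Introduction}

Posterior probabilities estimated by a decision forest can be plugged into the entropy function to estimate conditional entropy and mutual information. Perry et al.\ \cite{perry} do this with honest trees, which learn a partition from one part of the data and fill its leaves with votes from another. They observe that a single honest tree should be calibrated apart from the noise in its leaves. They leave open what happens once the trees are averaged, and how calibration bears on the entropy estimate.

It is known that an average of distinct calibrated forecasts is not calibrated and has too little variance \cite{ranjan}. This is often summarized by calling ensembles underconfident. The summary does not say whether a forest can be overconfident at some levels, or by how much, or whether a given diagram could have come from calibrated trees at all. We therefore ask: \emph{which reliability diagrams can an honest forest have?} By a diagram we mean the calibration curve together with the histogram of predictions, that is, the joint law of prediction and label.

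\paragraph{Contributions:} The paper proceeds as follows.
\begin{itemize}
\item We show that the limiting diagrams of honest forests with well-populated leaves are exactly those of averages of calibrated predictions, with a distribution-free finite-sample bound.
\item For two classes we characterize these diagrams by explicit inequalities on the residual $Y-P$, and we give a linear-time test.
\item We prove that no characterization of this form exists for three or more classes.
\item We prove an inequality for confidence--accuracy diagrams that holds for any number of classes. It locates the end of uniform overconfidence at $2/3$.
\item We determine the binary entropies for which a forest's output always carries at least the information that its plug-in estimate reports.
\end{itemize}

\section{Background}

We first fix the objects and then review what is known about averages of calibrated predictions.

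\subsection{Honest Forests and Calibration}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ with labels in $[K]=\{1,\dots,K\}$. Let $\Sx$ be the probability simplex in $\mathbb R^K$, with vertices $e_k$. Each tree $b=1,\dots,B$ divides the indices, independently of the data, into a partition set and a voting set of size $m$. From the partition set and any extra randomness it builds a partition of feature space with $L_b$ leaves. Its posterior $\hat p_b(x)$ is the vector of label frequencies among the voters in the leaf of $x$, or any point of $\Sx$ if there are none. The forest predicts $\hat p=B^{-1}\sum_b\hat p_b$. The division may differ from tree to tree, as in the Uncertainty Forest of \cite{perry}. We assume nothing about the distribution or the splitting rule.

A random vector $Q\in\Sx$ is \emph{calibrated} if $\E[e_Y\mid Q]=Q$. A law on $\Sx\times[K]$ is a \emph{forest law} if it is the law of a pair $(P,Y)$ with
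\[
P=\int_0^1Q_\theta\,d\theta ,
\]
where $Q_\theta$ is jointly measurable and calibrated for each $\theta$. Finite forests, with any weights, correspond to step functions of $\theta$.

\subsection{Related Work}

Theory for honest forests concerns mainly consistency and asymptotic normality \cite{wager,perry,bladt}. A consistent forest is calibrated in the limit. Our results describe the other regime, in which leaves hold many voters but are too coarse to resolve the posterior, as is typical in high dimensions.

The closest earlier result is that of Ranjan and Gneiting \cite{ranjan}: a nontrivial linear pool of distinct calibrated forecasts is uncalibrated and lacks sharpness. Satop\"a\"a and Ungar \cite{satopaa} treat real-valued outcomes. Related inequalities and examples for classifier ensembles appear in \cite{wu,rahaman,charpentier}. These works give necessary conditions. To our knowledge no necessary and sufficient condition was known. The theory of coherent opinions \cite{dawid,arieli} describes the joint law of several calibrated forecasts, whereas we observe only their average and the label, with the number of forecasts unrestricted.

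Two preliminary steps adapt known tools. Lemma~\ref{lem:convex} is an application of Strassen's theorem \cite{strassen}, in the spirit of work on sums with unspecified dependence \cite{mao}. Lemma~\ref{lem:honest} adds the test point to its leaf, as Venn predictors do \cite{vovk}. The contrast we find between two and three classes has parallels in convex analysis, for convex-order majorants of two measures \cite{bolbotowski} and for multi-conjugate functions \cite{lim}. No result of these last two papers is used.

\section{Calibration at the Forest Level}

All proofs are given in Appendix~\ref{app}.

\subsection{Honest Forests and Forest Laws}

Call a tuple $(\Phi_1,\dots,\Phi_K)$ of continuous convex functions on $\Sx$ \emph{admissible} if $\sum_kp_k\Phi_k(p)\le0$ for all $p\in\Sx$.

\begin{lemma}[Convex description]\label{lem:convex}
The following are equivalent.
\begin{enumerate}
\item[(a)] $(P,Y)$ has a forest law.
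\item[(b)] $\E\,\Phi_Y(P)\le0$ for every admissible tuple.
\item[(c)] On an extension of the probability space there is a calibrated $Q$ with $\E[Q\mid P,Y]=P$.
\end{enumerate}
\end{lemma}

By (b), forest laws form a convex, weakly closed set. This set is also closed under \emph{contraction}, that is, under replacing $P$ by $\E[P\mid\mathcal A]$ for a $\sigma$-field $\mathcal A$ that makes $Y$ measurable.

\begin{lemma}[Limits of honest forests]\label{lem:honest}
For every honest forest there is a $P$ such that $(P,Y)$ has a forest law and
\[
\E\,\|\hat p(X)-P\|_{\rm TV}\le\varepsilon:=\frac1B\sum_{b=1}^B\frac{\E L_b}{m+1}.
\]
Conversely, every forest law is a weak limit of laws of $(\hat p(X),Y)$, along a sequence of distributions and honest forests of CART trees with $\varepsilon\to0$.
\end{lemma}

Forest laws are thus exactly the limiting diagrams of honest forests whose leaves are few compared with their voters. They also arise exactly at any leaf size. Choose uniformly a pair $(b,i)$ such that $i$ votes in tree $b$. Then $\hat p_b(X_i)$ is calibrated for $Y_i$. By contraction, averaging each point's posteriors over the trees in which it votes gives a forest law.

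Condition (b) is implicit, since it ranges over $K$ convex functions tied by an inequality. Calibration is assessed in practice through the residual $e_Y-P$, so we ask how much of (b) the residual captures.

\begin{lemma}[Residual inequalities]\label{lem:residual}
Let $g:\Sx\to\mathbb R^K$ be continuous. The inequality
\[
\E\langle e_Y-P,\,g(P)\rangle\ge0
\]
holds for all forest laws if and only if each $\Phi_k(p)=\langle p-e_k,g(p)\rangle$ is convex.
\end{lemma}

We call such an inequality \emph{valid}. Its tuple satisfies $\sum_kp_k\Phi_k(p)=0$ identically, so valid residual inequalities are only a small part of (b).

\subsection{Two Classes}

Here $Y\in\{0,1\}$, and $P\in[0,1]$ is the predicted probability of class $1$. Let $\mathcal G$ be the set of $g\in C^1[0,1]$ such that $pg(p)$ is convex and $(1-p)g(p)$ is concave. In the sense of distributions,
\[
(pg)''=\frac{(p^2g')'}{p},\qquad ((1-p)g)''=\frac{((1-p)^2g')'}{1-p}.
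\]
So membership in $\mathcal G$ means that $\omega=g'$ satisfies
\begin{equation}\label{eq:omega}
p^2\omega(p)\ \text{is nondecreasing}\qquad\text{and}\qquad(1-p)^2\omega(p)\ \text{is nonincreasing.}
\end{equation}
Define the cumulative residual $\Delta(t)=\E[(Y-P)\mathbf 1\{P>t\}]$, the quantity shown in cumulative calibration plots \cite{arrieta}.

\begin{theorem}[Reliability diagrams for two classes]\label{thm:binary}
The pair $(P,Y)$ has a forest law if and only if
\begin{equation}\label{eq:tests}
\E[(Y-P)g(P)]\ge0\qquad\text{for all }g\in\mathcal G.
\end{equation}
If $\E P=\E Y$ and $P$ takes $r$ values, all in $(0,1)$, then Algorithm~\ref{alg} decides this in $O(r)$ arithmetic operations.
\end{theorem}

\begin{algorithm}[htb]
\caption{Testing a Binned Reliability Diagram}\label{alg}
\begin{algorithmic}
\Require Prediction values $0<t_1<\dots<t_r<1$ and cumulative residuals $\delta_i=\Delta(t_i)$
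\State $u\gets0$, \ $y\gets1$
\For{$i=1,\dots,r-1$}
\State From $(t_i,u)$, move right along the line through this point and $(y,\delta_i)$
\If{the path would go below height $0$ before reaching $t_{i+1}$}
\State At the crossing point set $y\gets1-y$
\State Continue along the line through the crossing point and $(y,\delta_i)$
\EndIf
\State $u\gets$ height of the path at $t_{i+1}$
\EndFor
\Ensure Accept if $y=1$ or $u=0$, and reject otherwise
\end{algorithmic}
\end{algorithm}

The proof is constructive. On acceptance, the corners of the path give the law of the trees. On rejection, its switching points give a violated inequality.

Since $\pm1\in\mathcal G$, condition \eqref{eq:tests} says that $\E P=\E Y$ and that $\int\Delta\omega\ge0$ for all continuous $\omega$ on $[0,1]$ satisfying \eqref{eq:omega}. On the log-odds scale the weight becomes $p(1-p)\omega(p)$, and \eqref{eq:omega} says that its logarithm is $1$-Lipschitz. A forest may therefore be overconfident ($\Delta<0$) at some thresholds. It must pay for this with underconfidence ($\Delta>0$) at others, and the exchange rate is the odds ratio between the thresholds. The variance inequality of \cite{ranjan} corresponds to the single test $g(p)=p$.

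\paragraph{Example: Three Bins.} Let $P\in\{\frac14,\frac12,\frac34\}$, with $\E P=\E Y$ and $\delta_1>0>\delta_2$. The path has height $\delta_1/3$ at $\frac12$, and it is accepted exactly when $\delta_1\ge3|\delta_2|$. Equality holds when $(P,Y)$ takes the values $(\frac14,0)$, $(\frac12,1)$, $(\frac34,0)$ with probabilities $\frac9{16}$, $\frac6{16}$, $\frac1{16}$. Two calibrated trees realize this law. They agree when $Y=0$, and they predict $\frac14$ and $\frac34$ in random order when $Y=1$. This forest is wrong every time it predicts $\frac34$.

\subsection{Three or More Classes}

Theorem~\ref{thm:binary} says that with two classes the valid residual inequalities imply all of Lemma~\ref{lem:convex}(b). This is special to two classes.

\begin{theorem}[Failure of residual inequalities]\label{thm:three}
For every $K\ge3$ there is a law with six atoms that satisfies every valid residual inequality and is not a forest law. When $K$ is part of the input, it is NP-hard to decide whether a finitely supported rational law is a forest law.
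\end{theorem}

Multiclass calibration is usually displayed, as in \cite{perry}, by plotting accuracy against confidence. Let $C=\max_kP_k$, and let $Z$ indicate that the predicted class is correct, with ties broken in any way. Define
\[
\psi(c)=\begin{cases}8c-4,&0\le c\le 2/3,\\ c^2/(1-c),&2/3\le c\le1,\end{cases}
\]
with $\psi(1)=\infty$ and the convention $0\cdot\infty=0$.

\begin{theorem}[Confidence and accuracy]\label{thm:top}
For every $K$, every forest law satisfies
\begin{equation}\label{eq:top}
\E[(1-Z)\psi(C)]\le\E[ZC].
\end{equation}
In particular, if $2/3\le C<1$ and $\E[Z\mid C]\le C$ almost surely, then $\E[Z\mid C]=C$ almost surely. The infimum of the accuracy $\E Z$, over all $K$ and all forest laws of constant confidence $c\in(1/2,1)$, is
\[
\frac{8c-4}{9c-4}\quad\text{if }c\le\frac23,\qquad\qquad c\quad\text{if }c\ge\frac23 .
\]
\end{theorem}

The first value is smaller than $c$ throughout $(1/2,2/3)$. With two classes, the test $g(p)=p-\frac12$ shows that accuracy at constant confidence $c>1/2$ is at least $c$. A third class already breaks this. The proof gives a three-class forest with constant confidence $5/9$ and accuracy $1/2$, and others whose accuracy tends to $0$ as $c\downarrow1/2$.

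\section{Conditional Entropy and Mutual Information}

Let $H$ be a concave function on $\Sx$, viewed as an entropy, and let $P^*=\E[e_Y\mid P]$ be the recalibrated forest. The plug-in estimate of conditional entropy targets $\E H(P)$. The uncertainty that actually remains after seeing the forest's output is $\E H(P^*)$. For Shannon entropy and any $K$, Gibbs' inequality and two uses of Jensen's inequality give
\[
H(Y\mid P)\le-\E\log P_Y\le\int_0^1\E H(Q_\theta)\,d\theta\le\E H(P).
\]
If $P$ is a function of $X$, it follows that $H(Y)-\E H(P)\le I(P;Y)\le I(X;Y)$. Recalibration can then only move the mutual information estimate toward the truth.

This argument uses convexity of the logarithmic loss. Theorem~\ref{thm:binary} gives the exact requirement.

\begin{theorem}[Entropies that recalibration cannot raise]\label{thm:entropy}
Let $K=2$, and let $H$ be continuous and concave on $[0,1]$ and $C^2$ on $(0,1)$. Then $\E H(P^*)\le\E H(P)$ for every forest law if and only if $\omega=-H''$ satisfies \eqref{eq:omega} on $(0,1)$.
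\end{theorem}

The proper loss associated with $H$ is convex exactly when $p\omega$ is nondecreasing and $(1-p)\omega$ is nonincreasing \cite{reid}. Condition \eqref{eq:omega} doubles these exponents. Besides the Shannon and Gini entropies it admits $\sqrt{p(1-p)}$, whose loss is not convex. It excludes every non-affine $H$ with $H''(0+)=0$. For such an entropy, some forest reports more information than its output contains.

\section{Conclusion}

We determined the reliability diagrams that averaging calibrated trees can produce. With two classes the answer is an explicit family of residual inequalities that can be checked in linear time. It allows local overconfidence at a price set by odds ratios. With more classes residuals no longer characterize forests, and a forest can be overconfident everywhere if its confidence falls below $2/3$.

The main limitation is leaf size. For predictions at new points, the bound of Lemma~\ref{lem:honest} is small only when leaves hold many voters on average, so it says little about trees with a bounded number of voters per leaf. The converse in that lemma uses one feature per tree, and a particular splitting rule may reach fewer diagrams. We have not characterized the diagrams of forests with a fixed number of trees, or the full set of confidence--accuracy diagrams for $K\ge3$.

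\appendix
\section{Proofs}\label{app}

Throughout, $\mu_k$ denotes the measure $\Pr(P\in\cdot\,,\,Y=k)$.

\subsection{Proof of Lemma \ref{lem:convex} (Convex description)}

\emph{(a) implies (b).} By Jensen's inequality and calibration,
\[
\E\,\Phi_Y(P)\le\int_0^1\E\,\Phi_Y(Q_\theta)\,d\theta=\int_0^1\E\sum_kQ_{\theta,k}\Phi_k(Q_\theta)\,d\theta\le0 .
\]

\emph{(b) implies (c).} Any tuple of continuous convex functions becomes admissible when $\max_p\sum_kp_k\Phi_k(p)$ is subtracted from each member. So for each tuple there is a probability measure $\nu$ on $\Sx$ with
\[
\sum_k\int\Phi_k\,d\mu_k\le\int\sum_kp_k\Phi_k(p)\,\nu(dp).
\]
The difference of the two sides is affine in each of $\Phi$ and $\nu$, and is continuous in $\nu$, which ranges over a weakly compact convex set. By the minimax theorem, one $\nu$ serves for all tuples. Taking tuples with one nonzero member gives $\int\Phi\,d\mu_k\le\int\Phi(p)\,p_k\,\nu(dp)$ for each $k$ and each continuous convex $\Phi$.

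Strassen's theorem \cite{strassen} states that two finite measures on $\Sx$ ordered in this way are linked by a Markov kernel that carries the first to the second and has mean $p$ at each $p$. Draw $Q$ from the kernel of class $Y$ at $P$. Then $\E[Q\mid P,Y]=P$. Also $\Pr(Q\in dq,Y=k)=q_k\,\nu(dq)$, so $Q$ is calibrated.

\emph{(c) implies (a).} In law we may write $Q=F(P,Y,V)$, with $F$ Borel and $V$ uniform on $[0,1)$ and independent of $(P,Y)$. Put $Q_\theta=F(P,Y,V+\theta\bmod1)$. Each $(Q_\theta,Y)$ has the law of $(Q,Y)$, and $\int_0^1Q_\theta\,d\theta=\E[Q\mid P,Y]=P$. \qed

\subsection{Proof of Lemma \ref{lem:honest} (Limits of honest forests)}

Let $N_b$ be the number of voters in the leaf of $X$ in tree $b$, and put
\[
Q_b=\frac{N_b\,\hat p_b(X)+e_Y}{N_b+1}.
\]
Given the division of indices and the partition of tree $b$, the $m$ voters and $(X,Y)$ are exchangeable. So $(X,Y)$ may be regarded as a uniformly chosen member of these $m+1$ points, and $Q_b$ is the vector of label frequencies in its leaf. Hence $Q_b$ is calibrated. For the same reason, $\E[1/(N_b+1)]$ is the expected number of occupied leaves divided by $m+1$. Since $\|Q_b-\hat p_b(X)\|_{\rm TV}\le1/(N_b+1)$, we can take $P=B^{-1}\sum_bQ_b$.

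Conversely, let $P=\int Q_\theta\,d\theta$. Sampling $\theta_1,\dots,\theta_B$ uniformly shows that $P$ is an $L^1$ limit of finite averages of the $Q_\theta$. Replace each $Q_{\theta_b}$ by its conditional expectation given its cell in a fine finite partition of $\Sx$. The result $Q_b$ is calibrated, close to $Q_{\theta_b}$, and takes finitely many values.

Let the $b$th feature be the integer index of the value of $Q_b$. Grow tree $b$ by CART on this feature alone, until each leaf is pure or contains one index. Distinct indices have distinct posteriors. So, as both parts of the sample grow, with probability tending to one each index has its own leaf, and $\hat p_b(X)\to Q_b$ in probability. The number of leaves stays bounded, so $\varepsilon\to0$. A diagonal sequence completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:residual} (Residual inequalities)}

The inequality reads $\E\,\Phi_Y(P)\le0$, and $\sum_kp_k\Phi_k(p)=0$ identically. If the $\Phi_k$ are convex, Lemma~\ref{lem:convex} applies.

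Conversely, fix $k$, interior points $q,q'$, and $\lambda\in(0,1)$. Let $Q$ be calibrated, taking the values $q$ and $q'$ with probabilities proportional to $\lambda/q_k$ and $(1-\lambda)/q'_k$. Put $P=\lambda q+(1-\lambda)q'$ when $Y=k$, and $P=Q$ otherwise. This is a contraction of $Q$, so it has a forest law. Since $\E\,\Phi_Y(Q)=0$, the quantity $\E\,\Phi_Y(P)$ is a positive multiple of
\[
\Phi_k(\lambda q+(1-\lambda)q')-\lambda\Phi_k(q)-(1-\lambda)\Phi_k(q').
\]
Validity makes this nonpositive. So $\Phi_k$ is convex on the interior, and on $\Sx$ by continuity. \qed

\subsection{Proof of Theorem \ref{thm:binary} (Reliability diagrams for two classes)}

For $g\in\mathcal G$, the functions $\Phi_0=pg$ and $\Phi_1=-(1-p)g$ form an admissible pair, and $\Phi_Y(P)=-(Y-P)g(P)$. This proves necessity.

\paragraph{Step 1: a differential equation.} Suppose first that $\E P=\E Y$ and that $P$ takes the values $t_1<\dots<t_r$ in $(0,1)$. Then $\Delta$ is a step function vanishing outside $[t_1,t_r)$, and
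\[
\Delta'=t\mu_0-(1-t)\mu_1
\]
as a measure. Write $h_+$ and $h_-$ for the positive and negative parts of $h$. Let $h$ solve
\begin{equation}\label{eq:ode}
h'=\Delta-\frac{2h_+}{1-t}-\frac{2h_-}{t},\qquad h(t_1)=0,
\end{equation}
on $[t_1,t_r]$. The right side is Lipschitz in $h$, so the solution exists and is unique. We show that \eqref{eq:tests} fails if $h(t_r)<0$, and that the law is a forest law if $h(t_r)\ge0$.

\paragraph{Step 2: a violated inequality.} Let $h(t_r)<0$. Define a positive continuous function $\omega$, constant on each side of $[t_1,t_r]$, by $\omega(t_1)=1$ and
\[
\frac{\omega'}{\omega}=\frac2{1-t}\ \text{ where }h>0,\qquad\frac{\omega'}{\omega}=-\frac2t\ \text{ where }h\le0 .
\]
Then $-2/t\le\omega'/\omega\le2/(1-t)$ almost everywhere on $(0,1)$, which gives \eqref{eq:omega}. So $g(p)=\int_0^p\omega$ belongs to $\mathcal G$. By \eqref{eq:ode}, $(\omega h)'=\omega\Delta$ on $[t_1,t_r]$. Therefore
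\[
\E[(Y-P)g(P)]=\int_0^1\Delta\,\omega\,dt=\omega(t_r)h(t_r)<0 .
\]

\paragraph{Step 3: construction of the trees.} Let $h(t_r)\ge0$. Extend $h$ by zero to the left of $t_1$, and by $h(t_r)(1-t)^2/(1-t_r)^2$ on $[t_r,1]$. It then solves the differential equation in \eqref{eq:ode} on $(0,1)$. Put
\[
U_1=\frac{h_+}{1-t},\qquad U_0=\frac{h_-}{t}\qquad\text{on }(0,1),
\]
and set both to zero elsewhere. They are continuous and nonnegative, and $U_0U_1=0$. Since $h=(1-t)U_1-tU_0$, the differential equation becomes
\begin{equation}\label{eq:U}
(1-t)U_1'+U_1-tU_0'+U_0=\Delta\qquad\text{a.e.\ on }\mathbb R .
\end{equation}

Consider an interval on which $\Delta$ equals a constant $\delta$. If $\delta\ne0$, then $h'=\delta$ at every zero of $h$, so there is at most one zero. If $\delta=0$, then by uniqueness $h$ vanishes either identically or nowhere. Where $h>0$, equation \eqref{eq:U} gives $U_1=\delta+a(1-t)$ for a constant $a$. Where $h<0$, it gives $U_0=\delta+at$. Thus $U_0$ and $U_1$ are piecewise linear with finitely many pieces, and the nonzero pieces of $U_y$ lie on lines through $(y,\delta)$.

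Define the finitely supported signed measures $\alpha_y=\mu_y+U_y''$ on $(0,1]$. Differentiating \eqref{eq:U} gives $(1-t)U_1''-tU_0''=\Delta'$, that is,
\begin{equation}\label{eq:cal}
(1-t)\,\alpha_1=t\,\alpha_0 .
\end{equation}

We claim that both measures are nonnegative. At any $t$, some $U_y$ vanishes. A nonnegative function has a nonnegative jump in slope at a zero, so $\alpha_y(\{t\})\ge0$ for that $y$. If $t<1$, then \eqref{eq:cal} transfers the sign to the other measure. At $t=1$ both functions vanish. This proves the claim.

Since $U_y''$ has total mass zero, $\alpha_y$ and $\mu_y$ have equal mass. So $\alpha_0,\alpha_1$ define the law of a pair $(Q,Y)$, and \eqref{eq:cal} says that $Q$ is calibrated. For smooth convex $\Phi$,
\[
\int\Phi\,d\alpha_y-\int\Phi\,d\mu_y=\int U_y\Phi''\,dt\ge0 .
\]
By uniform approximation, the left side is nonnegative for every continuous convex $\Phi$. Hence $\E\,\Phi_Y(P)\le\E\,\Phi_Y(Q)\le0$ for each admissible pair, and Lemma~\ref{lem:convex} shows that the law is a forest law.

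The description of the linear pieces on $[t_1,t_r]$ holds whatever the sign of $h(t_r)$. It shows that Algorithm~\ref{alg} traces the graph of $U_0+U_1$, with $y$ recording which of the two may be nonzero. The algorithm accepts exactly when $h(t_r)\ge0$.

\paragraph{Step 4: general laws.} Suppose that \eqref{eq:tests} holds. Taking $g=\pm1$ gives $\E P=\E Y$. Mix the law with weight $\eta>0$ of the calibrated law in which $P=\frac12$. This preserves \eqref{eq:tests} and ensures that $\E[P\mid Y]\in(0,1)$. Now replace $P$ by
\[
(1-\eta)\,\E\big[P\mid Y,\lfloor P/\eta\rfloor\big]+\eta\,\E[P\mid Y].
\]
This also preserves \eqref{eq:tests}, by convexity of $\Phi_0$ and $\Phi_1$. The new prediction takes finitely many values, all in $(0,1)$. By Steps 2 and 3 it has a forest law. These laws converge weakly to the original one as $\eta\to0$, and forest laws are weakly closed. \qed

\subsection{Proof of Theorem \ref{thm:three} (Failure of residual inequalities)}

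Let $K=3$. We write triples as $(a;b,c)$, with the coordinate of the true class first. Put
\[
v_1=(9;8,5),\quad v_2=(8;9,5),\quad v_3=(5;9,8),\qquad x=450v_1+1178v_2+255v_3 .
\]
Let $Y$ be uniform. Let $P$ be $x$ normalized to sum to one, with its first entry in position $Y$ and the other two in random order. This law has six atoms.

\paragraph{Every valid residual inequality holds.} Let $(\Phi_k)$ be the convex tuple of such an inequality. Let $F(a;b,c)$ be the average of the six values $\Phi_k(p)$ in which $p_k=a$ and the other entries of $p$ are $b,c$ in either order. Extend $F$ to nonnegative triples by homogeneity of degree one. Then $F$ is subadditive and symmetric in its last two arguments, and $\sum_kp_k\Phi_k=0$ gives
\[
aF(a;b,c)+bF(b;a,c)+cF(c;a,b)=0 .
\]
We must show that $F(x)\le0$. Note that $v_1+v_2=(17;17,10)$ and $4v_1+v_3=(41;41,28)$. Four instances of the identity are
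\begin{align*}
F(1;1,1)&=0, & 9F(v_1)+8F(v_2)+5F(v_3)&=0,\\
F(10;17,17)&=-\tfrac{17}5F(v_1+v_2), & F(28;41,41)&=-\tfrac{41}{14}F(4v_1+v_3).
\end{align*}
Since $7\,(28;41,41)=13\,(10;17,17)+66\,(1;1,1)$, subadditivity gives $7F(28;41,41)\le13F(10;17,17)$. Substituting,
\[
442F(v_1+v_2)\le205F(4v_1+v_3)\le820F(v_1)+205F(v_3).
\]
Adding $92$ times the identity for $v_1,v_2,v_3$ yields
\[
442F(v_1+v_2)+8F(v_1)+736F(v_2)+255F(v_3)\le0 .
\]
By subadditivity, the left side is at least $F(x)$.

\paragraph{The law is not a forest law.} Consider the convex function
\[
G(a;b,c)=\tfrac14|b-c|-a+\tfrac7{22}(a+b+c),
\]
and let $\Phi_k$ be $G$ with $p_k$ as its first argument. For $p\in\Sx$ with $p_1\ge p_2\ge p_3$,
\[
\sum_kp_k\Phi_k(p)=\tfrac7{22}-p^{\mathsf T}\Lambda p,\qquad
\Lambda=\begin{pmatrix}1&-\frac14&0\\-\frac14&1&\frac14\\0&\frac14&1\end{pmatrix}.
\]
The matrix $\Lambda$ is positive definite, $\Lambda v_1=(7,7,7)$, and $v_1^{\mathsf T}\Lambda v_1=154$. The Cauchy--Schwarz inequality gives $49\le154\,p^{\mathsf T}\Lambda p$, that is, $p^{\mathsf T}\Lambda p\ge\frac7{22}$. By symmetry the tuple is admissible.

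The function $G$ is linear on $\{b\ge c\}$, with values $-\frac54$, $0$, $\frac94$ at $v_1,v_2,v_3$. So $G(x)=\frac{45}4>0$, which violates Lemma~\ref{lem:convex}(b).

For $K>3$, place the same law on a face of $\Sx$. Convex tuples restrict to that face, so all valid residual inequalities hold. Any $Q$ in Lemma~\ref{lem:convex}(c) would lie in the same face, so the law is still not a forest law.

\paragraph{Hardness.} A matrix is completely positive if it is a finite sum of matrices $ww^{\mathsf T}$ with $w\ge0$. Deciding this for rational matrices is NP-hard \cite{dickinson}. We may assume that the given matrix $M$ is symmetric and nonnegative, has no zero row, and has entries summing to one.

Let $\Pr(Y=k)$ be the $k$th row sum, and let $P$ be the normalized $Y$th row. By Lemma~\ref{lem:convex}(c), this is a forest law exactly when some calibrated $Q$ has $\E[e_YQ^{\mathsf T}]=M$. For calibrated $Q$ we have $\E[e_YQ^{\mathsf T}]=\E[QQ^{\mathsf T}]$, and every law on $\Sx$ is the law of a calibrated $Q$. By Carath\'eodory's theorem, such a $Q$ exists exactly when $M$ is completely positive. \qed

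\subsection{Proof of Theorem \ref{thm:top} (Confidence and accuracy)}

The line $8c-4$ is tangent to the convex function $c^2/(1-c)$ at $2/3$. So $\psi$ is convex and increasing, and $\psi(c)\le c^2/(1-c)$. Let $\bar\psi$ be $\psi$ continued by its tangent beyond some point of $[2/3,1)$. The functions
\[
\Phi_k(p)=\max\Big\{\bar\psi\Big(\max_{j\ne k}p_j\Big),\ -p_k\Big\}
\]
are continuous and convex. We check that they are admissible.

Let $q=\max_jp_j$. If $q\le1/2$, then every $\Phi_k(p)\le0$. If $q>1/2$, then the top class has $\Phi_k(p)\le\max\{4-8q,-q\}$, and every other class has $\Phi_k(p)=\bar\psi(q)$. Hence
\[
\sum_kp_k\Phi_k(p)\le q\max\{4-8q,-q\}+(1-q)\bar\psi(q).
\]
For $q\ge4/7$, the right side is $-q^2+(1-q)\bar\psi(q)\le0$. For $q\le4/7$, it is $(8q-4)(1-2q)\le0$.

Now $\Phi_Y(P)\ge-C$ when $Z=1$, and $\Phi_Y(P)\ge\bar\psi(C)$ when $Z=0$. Lemma~\ref{lem:convex} and monotone convergence give \eqref{eq:top}.

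If $2/3\le C<1$, then \eqref{eq:top} reads $\E[(Z-C)\,C/(1-C)]\ge0$, which proves the second assertion. At constant confidence $c$, it reads $(1-\E Z)\psi(c)\le c\,\E Z$, which gives the stated lower bounds. For $c\ge2/3$, a calibrated prediction attains the bound.

Finally, let $1/2<c<2/3$ and $K\ge3$. Let $Q$ be a uniformly random permutation of one of the vectors
\[
(\tfrac23,\tfrac13,0,\dots,0),\qquad(\tfrac12,\tfrac12,0,\dots,0),\qquad(\tfrac1K,\dots,\tfrac1K),
\]
chosen with relative weights
\[
3,\qquad\frac{2/3-c}{c-1/2},\qquad\frac{2(2/3-c)}{c-1/K}.
\]
Draw $Y$ from $Q$. Divide the outcomes into groups of two kinds.
\begin{itemize}
\item For each value of $Y$ and each $j\ne Y$, one group consists of the outcomes with $Q_Y+Q_j=1$ and $Q_j\in\{\frac23,\frac12\}$. On it, $Q_j$ has mean $c$. These groups have total relative weight $1/(6c-3)$.
\item For each value of $Y$, one group consists of the outcomes with $Q_Y=\frac23$ or $Q$ uniform. On it, $Q_Y$ has mean $c$. These groups have total relative weight $2(2/3-1/K)/(c-1/K)$.
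\end{itemize}
Let $P$ be the conditional mean of $Q$ given the group. This is a contraction, so it has a forest law. Its confidence is always $c$, and it is correct exactly on groups of the second kind. Its odds of being correct are
\[
\frac{2(2/3-1/K)(6c-3)}{c-1/K},
\]
which tend to $(8c-4)/c$ as $K\to\infty$. The accuracy therefore tends to $(8c-4)/(9c-4)$. For $K=3$ the odds are $(12c-6)/(3c-1)$. They equal $1$ at $c=5/9$ and tend to $0$ as $c\downarrow1/2$. \qed

\subsection{Proof of Theorem \ref{thm:entropy} (Entropies that recalibration cannot raise)}

Suppose that \eqref{eq:omega} holds. Since $\E P^*=\E P$, we may subtract an affine function from $H$ and write
\[
H(p)=\int_0^1\min(p,t)\,\big(1-\max(p,t)\big)\,\omega(t)\,dt .
\]
Define $H_N$ in the same way from $\omega_N=\min(\omega,N)$. This function also satisfies \eqref{eq:omega}. Being bounded, it has limits at $0$ and $1$ by the monotonicity in \eqref{eq:omega}. So $g=-H_N'$ belongs to $\mathcal G$. By concavity and Theorem~\ref{thm:binary},
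\[
\E H_N(P^*)\le\E H_N(P)-\E[(Y-P)g(P)]\le\E H_N(P).
\]
Let $N\to\infty$ and use monotone convergence.

Conversely, take any forest law whose predictions lie in a finite subset of $(0,1)$, and write $\E_0$ for expectation under it. Give it weight $\eta$ in a mixture with a calibrated law whose predictions have the same support. The mixture is a forest law, and under it $P^*-P=O(\eta)$. Taylor's formula gives
\[
\E H(P^*)-\E H(P)=\eta\,\E_0[(Y-P)H'(P)]+O(\eta^2).
\]
The left side is nonpositive by hypothesis. So $g=-H'$ satisfies $\E_0[(Y-P)g(P)]\ge0$ for every such law. The proof of Lemma~\ref{lem:residual} uses only laws of this kind. It shows that $pg$ is convex and $(1-p)g$ is concave on $(0,1)$, which is \eqref{eq:omega} for $\omega=g'=-H''$. \qed

\end{document}
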